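\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage{mathrsfs}
\usepackage{dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tg}{\bar{\boldsymbol\rho}}
\newcommand{\Lg}{\mathscr{L}}

\title{\LARGE \bf On exponential stabilization of two-qubit systems:\\ a short proof by time averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Liang, Amini and Mason on almost sure exponential stabilization of a Bell state, for two qubits monitored through two channels. As stated in their arXiv paper, the theorem admits a counterexample, because the assumption on the control Hamiltonian is too weak. We replace this assumption by the necessary and sufficient one, namely that the Hamiltonian connects the four Bell states. Keeping their assumptions on the feedback law, we then give a short proof, valid for all efficiencies in $(0,1]$. It rests on time averages along one trajectory and on two classical martingale theorems, and uses neither the support theorem nor the Markov property.
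\end{abstract}

\section{Introduction}
Preparing a prescribed entangled state is a basic task in quantum information processing. When the observables $\sigma_z\otimes\sigma_z$ and $\sigma_x\otimes\sigma_x$ of two qubits are monitored in continuous time, the state collapses to a random Bell state. The role of feedback is to make the outcome certain.

Asymptotic stabilization of two particular Bell states by switching feedback was obtained in~\cite{MvH}. Liang, Amini and Mason~\cite[Theorems 4.6 and 4.7]{LAM} then gave conditions for almost sure \emph{exponential} stabilization by continuous feedback. Their argument follows~\cite{LAMspin}. One passes to the Stratonovich form and steers the associated deterministic control system towards the target. The support theorem, Feller continuity and Dynkin's inequality then show that every neighborhood of the target is reached. Local stability in probability and the strong Markov property give convergence, and a last estimate gives the rate. This scheme was extended to multi-qubit systems in~\cite{LAMghz}, and the recent review~\cite{review} also proceeds through the support theorem. A global Lyapunov function is constructed in~\cite{CSR}, but for a different controller, driven by additional Brownian noise.

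Here we prove the two theorems of~\cite{LAM} more directly. Suppose that a trajectory stays away from the target. Averaging It\^o's formula over time for the powers of the fidelity shows that the mean fidelity vanishes. Averaging the equation itself then shows that the mean state is the zero matrix, which is absurd. So the target is a limit point of almost every trajectory, and one bounded supermartingale turns this limit point into a limit. Of the scheme above, only the last estimate remains.

The statements need one correction. In~\cite{LAM}, the control Hamiltonian $H_1$ is only required to be such that the target is not an eigenvector of $H_1^2$. Under this condition the two theorems are false (Remark~\ref{REM:COUNTER}). We assume instead that the graph of $H_1$ in the Bell basis is connected, and we keep the assumptions on the feedback. Nothing is lost: without connectivity no feedback is globally stabilizing (Proposition~\ref{PROP:NEC}), and even then our proof covers every initial state from which almost sure convergence is possible (Remark~\ref{REM:FULL}). The explicit controller of~\cite{LAM} satisfies the corrected assumption, and the explicit rate that we obtain is at least twice the one stated there. We do not discuss the open-loop and one-channel results of~\cite{LAM}.

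Several ingredients are borrowed. Limits of occupation measures are a classical tool, used systematically for persistence and extinction problems in~\cite{Benaim,FS}. For quantum trajectories without feedback, the stationarity of time averages is due to K\"ummerer and Maassen~\cite{KM}. The linear algebra in Lemma~\ref{LEM:REC} is that of invariant subspaces of Lindblad generators~\cite{TV}. The closest argument is in~\cite[Lemma 9]{LAMghz}, where a kernel is propagated along the deterministic control system, under a rank condition on $H_1$. That computation carries factors $1-\eta_k$, which vanish for perfect measurements; they do not appear for time averages. Graph connectivity is used in~\cite{ARM,CSR}, and its necessity is observed in~\cite{CSR}. The final estimate of the exponent is the classical one~\cite[Chapter 4]{Mao}. Our contribution is the proof of Lemma~\ref{LEM:REC} by time averages and the resulting short route to the theorems.

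Section~\ref{SEC:SYS} describes the model, and Section~\ref{SEC:PRE} states the stochastic tools that we use. Section~\ref{SEC:2QC} contains the assumptions, the results and their proofs.

\textit{Notations:} We write $\mathds{1}$ for the identity matrix, $A^*$ for the conjugate transpose of $A$, and $[A,B]:=AB-BA$. The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$. The Euclidean norm is $|\cdot|$, and $x_+:=\max\{x,0\}$.

\section{System description}
\label{SEC:SYS}
The state space is $\mathcal{S}:=\{\rho\in\mathbb{C}^{4\times4}\,|\,\rho=\rho^*,\ \Tr(\rho)=1,\ \rho\geq0\}$. Given a standard two-dimensional Wiener process $W=(W_1,W_2)$, the state obeys the It\^o equation
\begin{equation}
d\rho_t=F(\rho_t)dt+\sum_{k=1}^2\sqrt{\eta_k}\,G_k(\rho_t)dW_k(t),
\label{SME}
\end{equation}
where
\begin{align*}
F(\rho)&:=-i[H_0,\rho]-iu(\rho)[H_1,\rho]+\sum_{k=1}^2\big(L_k\rho L_k-\tfrac12L_k^2\rho-\tfrac12\rho L_k^2\big),\\
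G_k(\rho)&:=L_k\rho+\rho L_k-2\Tr(L_k\rho)\rho.
\end{align*}
With $L_z:=\sigma_z\otimes\sigma_z$ and $L_x:=\sigma_x\otimes\sigma_x$, we take
\[
L_1=\sqrt{M_1}L_z,\qquad L_2=\sqrt{M_2}L_x,\qquad H_0=\omega L_z,
\]
where $M_k>0$ and $\omega\geq0$. In particular $L_k^2=M_k\mathds{1}$. The efficiencies $\eta_k$ lie in $(0,1]$, the matrix $H_1$ is Hermitian, and the feedback $u$ is real-valued. When $u\in\mathcal{C}^1(\mathcal{S},\mathbb{R})$, Equation~\eqref{SME} has a unique strong solution for each $\rho_0\in\mathcal S$, and this solution stays in $\mathcal{S}$ for all times~\cite[Section 3]{MvH}.

The Bell vectors
\[
\Psi_\pm=\tfrac1{\sqrt2}(1,0,0,\pm1)^\top,\qquad \Phi_\pm=\tfrac1{\sqrt2}(0,1,\pm1,0)^\top
\]
form an orthonormal basis of common eigenvectors of $L_z$ and $L_x$, one for each pair of eigenvalues in $\{\pm1\}^2$. We fix a Bell vector $\xi$, with eigenvalues $(\lambda_z,\lambda_x)$. The target state is $\tg:=\xi\xi^*$, and we set
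\[
X(\rho):=\Tr(\rho\tg),\qquad Y(\rho):=1-X(\rho),\qquad \Theta_u(\rho):=u(\rho)\Tr(i[H_1,\rho]\tg).
\]

\section{Preliminary stochastic tools}
\label{SEC:PRE}
\paragraph{Stochastic stability}
The Bures distance to the target is $d_B(\rho,\tg)=\big(2-2\sqrt{X(\rho)}\big)^{1/2}$. Its square equals $2Y/(1+\sqrt X)$, so that
\begin{equation}
Y(\rho)\leq d_B^2(\rho,\tg)\leq 2Y(\rho).
\label{BURES}
\end{equation}
\begin{definition}
The \emph{sample Lyapunov exponent} of a solution is $\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tg)$. The equilibrium $\tg$ is \emph{almost surely exponentially stable} if this exponent is a.s.\ negative for every $\rho_0\in\mathcal{S}$.
\end{definition}

\paragraph{Infinitesimal generator and It\^o's formula}
For a function $f$ of class $\mathcal{C}^2$,
\[
df(\rho_t)=\Lg f(\rho_t)dt+\sum_{k=1}^2\sqrt{\eta_k}\,Df(\rho_t)[G_k(\rho_t)]\,dW_k(t),
\]
where $\Lg f:=Df[F]+\frac12\sum_k\eta_kD^2f[G_k,G_k]$.

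\paragraph{Martingale theorems}
We use the following two facts (see~\cite[Chapter 1]{Mao} or~\cite{RY}).
\begin{itemize}
\item[(M1)] A nonnegative continuous local supermartingale with deterministic initial value converges a.s.\ to a finite limit. In particular, almost all its paths are bounded.
\item[(M2)] If $N$ is a continuous local martingale with $N_0=0$ and $\langle N\rangle_t\leq ct$ for a constant $c$, then $N_t/t\to0$ a.s.
\end{itemize}

\section{System with two quantum channels}
\label{SEC:2QC}
\subsection{Conditions on the feedback law and the control Hamiltonian}
The \emph{Bell graph} of $H_1$ has the four Bell vectors as vertices, two distinct vertices $e,e'$ being adjacent when $e^*H_1e'\neq0$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $u\in\mathcal{C}^1(\mathcal{S}\setminus\{\tg\},\mathbb{R})$, and $|\Theta_u|\leq RY$ for some constant $R>0$.
\item[(A2)] $u$ has no zero on the set $\{\rho\in\mathcal S\,|\,X(\rho)=0\}$.
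\item[(A3)] The Bell graph of $H_1$ is connected.
\end{itemize}
The first two are the assumptions on $u$ in~\cite[Lemmas 4.4 and 4.5]{LAM}. We set $u(\tg)=0$, so that $\tg$ is an equilibrium, as the definition of stability requires. We do not need $u$ to be continuous, or even bounded, near $\tg$.

Let $\mathcal{H}_\xi$ be the smallest subspace of $\mathbb{C}^4$ which contains $\xi$ and is invariant under $L_z$, $L_x$ and $H_1$, and let $\Pi$ be the orthogonal projector onto it. The projectors onto the Bell vectors are the four matrices $\frac14(\mathds{1}\pm L_z)(\mathds{1}\pm L_x)$, so a subspace is invariant under $L_z$ and $L_x$ exactly when it is spanned by Bell vectors. Hence $\mathcal{H}_\xi$ is spanned by the connected component of $\xi$ in the Bell graph, and (A3) means that $\mathcal{H}_\xi=\mathbb{C}^4$.

\begin{proposition}
For any feedback, every $\mathcal S$-valued solution of~\eqref{SME} satisfies $\mathbb{P}(\rho_t\to\tg)\leq\Tr(\Pi\rho_0)$. In particular, {\rm(A3)} is necessary for $\tg$ to be a.s.\ exponentially stable.
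\label{PROP:NEC}
\end{proposition}
\begin{proof}
The projector $\Pi$ commutes with the Hermitian matrices $H_0,H_1,L_1,L_2$. Thus $\Tr(\Pi F(\rho))=0$, and $\Tr(\Pi\rho_t)$ is a martingale with values in $[0,1]$. It tends to $1$ on the event $\{\rho_t\to\tg\}$, so Fatou's lemma gives the inequality. If (A3) fails, take $\rho_0$ supported in $\mathcal{H}_\xi^\perp$.
\end{proof}

\begin{remark}
In place of (A3), it is assumed in~\cite{LAM} that $\xi$ is not an eigenvector of $H_1^2$. Consider
\[
\xi=\Psi_+,\qquad H_1=\mathrm{diag}(1,0,0,0),\qquad u=Y^2.
\]
Then $H_1^2\xi=\frac1{\sqrt2}(1,0,0,0)^\top$ is not a multiple of $\xi$. Moreover (A1) and (A2) hold, and $\Theta_u/d_B^2\to0$ at the target. Yet $H_1\Phi_+=0$, so $\Phi_+\Phi_+^*$ is an equilibrium. This contradicts Lemma~4.5, Theorem~4.6 (with $V=\sqrt Y$) and Theorem~4.7 of~\cite{LAM} as they are stated.
\label{REM:COUNTER}
\end{remark}

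\subsection{Exponential stabilization by continuous feedback}
Set $c_k:=\eta_kM_k$ and $\kappa:=c_1c_2/(c_1+c_2)$. Since $\xi$ is an eigenvector of $H_0$, $L_1$ and $L_2$, Equation~\eqref{SME} gives
\begin{equation}
dX(\rho_t)=-\Theta_u(\rho_t)dt+X(\rho_t)\,b(\rho_t)\cdot dW(t),\qquad b:=4\big(\lambda_z\sqrt{c_1}\,q_1,\ \lambda_x\sqrt{c_2}\,q_2\big),
\label{DX}
\end{equation}
where $q_1(\rho):=\frac12(1-\lambda_z\Tr(L_z\rho))$ and $q_2(\rho):=\frac12(1-\lambda_x\Tr(L_x\rho))$. The number $q_k$ is the sum of the populations $e^*\rho e$ over the two Bell vectors $e$ whose eigenvalue for $L_k$ differs from that of $\xi$. Hence $0\leq q_k\leq Y\leq q_1+q_2$. The Cauchy--Schwarz inequality gives $\kappa(q_1+q_2)^2\leq c_1q_1^2+c_2q_2^2$, and therefore
\begin{equation}
16\kappa\,Y^2\leq|b|^2\leq16(c_1+c_2)Y^2.
\label{NOISE}
\end{equation}

The first lemma allows us to use It\^o's formula for functions which are singular at the target.

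\begin{lemma}
Assume {\rm(A1)}. If $\rho_0=\tg$, then $\rho_t\equiv\tg$. If $\rho_0\neq\tg$, then~\eqref{SME} has a unique solution for all $t\geq0$, and a.s.\ this solution never equals $\tg$.
\label{LEM:NEVER}
\end{lemma}
\begin{proof}
If $\rho_0=\tg$, then $\mathbb{E}Y(\rho_t)\leq R\int_0^t\mathbb{E}Y(\rho_s)ds$ by~\eqref{DX}, and Gr\"onwall's inequality gives the claim.

Let $\rho_0\neq\tg$ and $n>1/Y(\rho_0)$. Cutting off $u$ near $\tg$, we get a unique solution up to the first time $\tau_n$ at which $Y=1/n$. Until then,
\[
d\log Y=\Big(\frac{\Theta_u}{Y}-\frac{X^2|b|^2}{2Y^2}\Big)dt-\frac XY\,b\cdot dW.
\]
By (A1) and~\eqref{NOISE}, both coefficients are bounded by a constant $c$ independent of $n$. As $-\log Y\geq0$,
\[
\mathbb{P}(\tau_n\leq t)\log n\leq\mathbb{E}\big(-\log Y(\rho_{t\wedge\tau_n})\big)\leq-\log Y(\rho_0)+ct.
\]
Hence $\tau_n\to\infty$ a.s.
\end{proof}

The next lemma is the main step.

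\begin{lemma}
Assume {\rm(A1)--(A3)}. For every $\rho_0\in\mathcal{S}$, we have $\liminf_{t\to\infty}Y(\rho_t)=0$ a.s.
\label{LEM:REC}
\end{lemma}
\begin{proof}
We may suppose $\rho_0\neq\tg$. Let $f$ be a positive integer power of $X$, or the real or imaginary part of an entry of $\rho$. The functions $f$ and $Df[G_k]$ are bounded on $\mathcal{S}$. By It\^o's formula and (M2), almost surely,
\begin{equation}
\lim_{t\to\infty}\frac1t\int_0^t\Lg f(\rho_s)ds=0\quad\text{for each of these countably many }f.
\label{AVERAGE}
\end{equation}
Fix a path which satisfies~\eqref{AVERAGE} and never meets $\tg$, and suppose that $\liminf_{t\to\infty}Y(\rho_t)>0$. The path then stays in a compact set $\{Y\geq\varepsilon\}$ with $\varepsilon>0$, on which each $\Lg f$ is continuous. The probability measures $\frac1t\int_0^t\delta_{\rho_s}ds$ on this set have a weak limit point $\mu$ as $t\to\infty$, and~\eqref{AVERAGE} gives
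\begin{equation}
\int\Lg f\,d\mu=0\quad\text{for each }f\text{ as above}.
\label{STAT}
\end{equation}

\emph{Step 1: $\mu$ is carried by $\{X=0\}$.} For $n\geq1$, Equation~\eqref{DX} yields
\[
\Lg X^{n+1}=(n+1)\Big(\frac n2X^{n+1}|b|^2-X^n\Theta_u\Big).
\]
Put $m_n:=\int X^nd\mu$. By~\eqref{STAT}, \eqref{NOISE} and $|\Theta_u|\leq R$, we have $8\kappa\varepsilon^2n\,m_{n+1}\leq R\,m_n$. By H\"older's inequality, $m_1m_n\leq m_{n+1}$. If $m_1>0$, then $m_n>0$ and $8\kappa\varepsilon^2n\,m_1\leq R$ for every $n$, which is impossible. So $m_1=0$.

\emph{Step 2: the mean state vanishes.} Define the Hermitian matrices
\[
A:=\int\rho\,d\mu(\rho),\qquad B:=\int u(\rho)\rho\,d\mu(\rho).
\]
The set $\{X=0\}$ is convex, so by (A2) the continuous function $u$ has a constant strict sign on it. Thus $A$ and $B$ are both semidefinite, and they have the same kernel
\[
\mathcal{N}=\{v\in\mathbb{C}^4\,|\,v^*\rho v=0\text{ for }\mu\text{-a.e. }\rho\},
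\]
which contains $\xi$ by Step 1. For the entries of $\rho$, Equation~\eqref{STAT} reads
\[
-i[H_0,A]-i[H_1,B]+\sum_{k=1}^2(L_kAL_k-M_kA)=0.
\]
Applying this identity to $v\in\mathcal{N}$, we get
\begin{equation}
iAH_0v+iBH_1v+\sum_{k=1}^2L_kAL_kv=0.
\label{KERNEL}
\end{equation}
Multiplication by $v^*$ leaves $\sum_k(L_kv)^*A(L_kv)=0$. As $A\geq0$, both $L_1v$ and $L_2v$ belong to $\mathcal{N}$. So does $H_0v=\omega L_zv$, and~\eqref{KERNEL} reduces to $BH_1v=0$, that is, $H_1v\in\mathcal{N}$.

Hence $\mathcal{N}$ is invariant under $L_z$, $L_x$ and $H_1$, so it contains $\mathcal{H}_\xi$. By (A3) we get $A=0$, which contradicts $\Tr(A)=1$.
\end{proof}

We can now prove the general result, which is~\cite[Theorem 4.6]{LAM} with the corrected assumption on $H_1$.

\begin{theorem}
Assume {\rm(A1)--(A3)}. Let $V$ be continuous on $\mathcal{S}$ and of class $\mathcal{C}^2$ on $\mathcal{S}\setminus\{\tg\}$, and let $C,C_1,C_2>0$ satisfy
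\begin{enumerate}
\item[(i)] $C_1d_B(\rho,\tg)\leq V(\rho)\leq C_2d_B(\rho,\tg)$ for all $\rho\in\mathcal{S}$;
\item[(ii)] $\limsup_{\rho\to\tg}\Lg V(\rho)/V(\rho)\leq-C$.
\end{enumerate}
Define $g=(g_1,g_2)$ by $g_k:=\sqrt{\eta_k}\,DV[G_k]/V$, and let $K:=\liminf_{\rho\to\tg}|g(\rho)|^2$. Then $\tg$ is a.s.\ exponentially stable, and for every $\rho_0\in\mathcal{S}$,
\[
\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tg)\leq-C-\frac K2\qquad a.s.
\]
\label{THM:GENERAL}
\end{theorem}
\begin{proof}
By Lemma~\ref{LEM:NEVER}, we may suppose that $\rho_t\neq\tg$ for all $t$.

\emph{Convergence.} By (i) and (ii), there is $\delta>0$ such that $\Lg V\leq0$ on $\{0<V\leq\delta\}$. The function $\varphi(x):=1-(1-x/\delta)_+^3$ on $[0,\infty)$ is of class $\mathcal{C}^2$, concave, nondecreasing and constant for $x\geq\delta$, and it vanishes only at $0$. On the whole of $\mathcal{S}\setminus\{\tg\}$ we thus have
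\[
\Lg(\varphi\circ V)=\varphi'(V)\Lg V+\tfrac12\varphi''(V)V^2|g|^2\leq0.
\]
By (M1), $\varphi(V(\rho_t))$ converges a.s. By Lemma~\ref{LEM:REC}, the limit is $0$. Hence $\rho_t\to\tg$ a.s.

\emph{Rate.} Let $N_t:=\int_0^tg(\rho_s)\cdot dW(s)$ and $\theta\in(0,1)$. By (M1), the local martingale $\exp(\theta N_t-\frac{\theta^2}2\langle N\rangle_t)$ has a.s.\ bounded paths. So $N_t\leq Z+\frac\theta2\langle N\rangle_t$ for all $t$, where $Z$ is an a.s.\ finite random variable. It\^o's formula gives
\[
\log\frac{V(\rho_t)}{V(\rho_0)}=\int_0^t\Big(\frac{\Lg V}V-\frac{|g|^2}2\Big)(\rho_s)ds+N_t\leq Z+\int_0^t\Big(\frac{\Lg V}V-\frac{1-\theta}2|g|^2\Big)(\rho_s)ds.
\]
Since $\rho_s\to\tg$, we obtain $\limsup_{t\to\infty}\frac1t\log V(\rho_t)\leq-C-(1-\theta)K/2$ a.s. Let $\theta\to0$ along a sequence and use (i).
\end{proof}

The choice $V=\sqrt Y$ gives the corrected form of~\cite[Theorem 4.7]{LAM}, where the bound on the exponent is $-\min\{\eta_1M_1,\eta_2M_2\}$.

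\begin{theorem}
Assume {\rm(A1)}, {\rm(A2)} and
\begin{equation}
\limsup_{\rho\to\tg}\Theta_u(\rho)/d_B^2(\rho,\tg)\leq0.
\label{COND}
\end{equation}
Then $\tg$ is a.s.\ exponentially stable if and only if {\rm(A3)} holds. In that case, for every $\rho_0\in\mathcal{S}$,
\begin{equation}
\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tg)\leq-\frac{4\,\eta_1M_1\,\eta_2M_2}{\eta_1M_1+\eta_2M_2}\leq-2\min\{\eta_1M_1,\eta_2M_2\}\qquad a.s.
\label{RATE}
\end{equation}
\label{THM:EXPLICIT}
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{PROP:NEC}. Assume (A3) and take $V=\sqrt Y$, which satisfies (i) by~\eqref{BURES}. From~\eqref{DX} and~\eqref{NOISE},
\[
g=-\frac{Xb}{2Y},\qquad |g|^2\geq4\kappa X^2,\qquad \frac{\Lg V}V=\frac{\Theta_u}{2Y}-\frac{|g|^2}2.
\]
By~\eqref{BURES} and~\eqref{COND}, Theorem~\ref{THM:GENERAL} applies with $C=2\kappa$ and $K\geq4\kappa$. The exponent is therefore at most $-4\kappa$, and $2\kappa\geq\min\{c_1,c_2\}$.
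\end{proof}

\begin{remark}
Suppose that (A3) is dropped. If $\Tr(\Pi\rho_0)<1$, almost sure convergence to $\tg$ fails by Proposition~\ref{PROP:NEC}. If $\Tr(\Pi\rho_0)=1$, the $[0,1]$-valued martingale $\Tr(\Pi\rho_t)$ is identically $1$. In Lemma~\ref{LEM:REC} we then have $\Tr(\Pi A)=1$, which again contradicts $\mathcal{H}_\xi\subseteq\ker A$. Assumption (A3) is used nowhere else, so the bounds of Theorems~\ref{THM:GENERAL} and~\ref{THM:EXPLICIT} hold for this $\rho_0$. The proof thus covers every choice of $H_1$, $u$ and $\rho_0$ allowed in~\cite[Theorems 4.6 and 4.7]{LAM} for which the conclusion is true.
\label{REM:FULL}
\end{remark}

As an application we recover the controller of~\cite[Proposition 4.8]{LAM}, which is stated there for $\beta>1$, $\gamma>0$ and large $\alpha$.

\begin{proposition}
Let $\tg$ be any Bell state, let $H_1=\sigma_z\otimes\sigma_y-3(\mathds{1}\otimes\sigma_y)$, and let
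\[
u(\rho)=\alpha Y(\rho)^\beta-\gamma\Tr(i[H_1,\rho]\tg),\qquad \alpha\neq0,\quad\beta>\tfrac12,\quad\gamma\geq0.
\]
Then $\tg$ is a.s.\ exponentially stable and~\eqref{RATE} holds.
\end{proposition}
\begin{proof}
Label the Bell vectors by their eigenvalues $(s,s')$ for $(L_z,L_x)$. The unitary matrix $\sigma_z\otimes\sigma_y$ anticommutes with $L_z$ and commutes with $L_x$, while $\mathds{1}\otimes\sigma_y$ anticommutes with both. So $(s,s')$ is adjacent to $(-s,s')$ and to $(-s,-s')$, and (A3) holds.

Let $T(\rho):=\Tr(i[H_1,\rho]\tg)$ and $w:=(\mathds{1}-\tg)H_1\xi$. Then $T=i(w^*\rho\xi-\xi^*\rho w)$. Since $w\perp\xi$, we have $w^*\rho w\leq|w|^2Y$, and the Cauchy--Schwarz inequality gives $|T|\leq2|w|\sqrt{XY}$. Hence $u=\alpha$ on $\{X=0\}$, which proves (A2). Finally, in $\Theta_u=\alpha Y^\beta T-\gamma T^2$, the first term is $O(Y^{\beta+1/2})$, and the second is nonpositive and $O(Y)$. This gives (A1) and~\eqref{COND}, so Theorem~\ref{THM:EXPLICIT} applies.
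\end{proof}

\section{Conclusion and future works}
For two monitored channels and feedback laws satisfying (A1), (A2) and~\eqref{COND}, a Bell state is almost surely exponentially stable exactly when the Bell graph of the control Hamiltonian is connected. The global part of the proof consists of one moment inequality and one kernel computation.

We have used that the noise in~\eqref{DX} is nondegenerate for $0<X<1$, and that $u$ has no zero on $\{X=0\}$. The results of~\cite{LAMspin,LAMghz} allow, under other conditions, targets and feedback laws without these properties. It would be interesting to treat those cases by time averages as well.

\begin{thebibliography}{99}

\bibitem{MvH}
M.~Mirrahimi and R.~van Handel.
\newblock Stabilizing feedback controls for quantum systems.
\newblock {\em SIAM Journal on Control and Optimization}, 46(2):445--467, 2007.

\bibitem{LAM}
W.~Liang, N.~H. Amini, and P.~Mason.
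\newblock On exponential stabilization of two-qubit systems.
\newblock arXiv:1903.07470, 2019. Statements and numbering refer to the arXiv text.

\bibitem{LAMspin}
W.~Liang, N.~H. Amini, and P.~Mason.
\newblock On exponential stabilization of $N$-level quantum angular momentum systems.
\newblock arXiv:1902.05879, 2019.

\bibitem{LAMghz}
W.~Liang, N.~H. Amini, and P.~Mason.
\newblock Feedback exponential stabilization of GHZ states of multi-qubit systems.
\newblock arXiv:2011.00097, 2020.

\bibitem{review}
W.~Liang, J.~Zhang, G.~Guo, and D.~Dong.
\newblock Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial.
\newblock arXiv:2609.06111, 2026.

\bibitem{CSR}
G.~Cardona, A.~Sarlette, and P.~Rouchon.
\newblock Exponential stabilization of quantum systems under continuous non-demolition measurements.
\newblock arXiv:1906.07403, 2019.

\bibitem{Benaim}
M.~Bena\"im.
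\newblock Stochastic persistence.
\newblock arXiv:1806.08450, 2018.

\bibitem{FS}
J.~F\"oldes and D.~Stacy.
\newblock Stochastic extinction, an average Lyapunov function approach.
\newblock arXiv:2407.19606, 2024.

\bibitem{KM}
B.~K\"ummerer and H.~Maassen.
\newblock A pathwise ergodic theorem for quantum trajectories.
\newblock arXiv:quant-ph/0406213, 2004.

\bibitem{TV}
F.~Ticozzi and L.~Viola.
\newblock Quantum Markovian subsystems: invariance, attractivity, and control.
\newblock {\em IEEE Transactions on Automatic Control}, 53(9):2048--2063, 2008.

\bibitem{ARM}
H.~Amini, P.~Rouchon, and M.~Mirrahimi.
\newblock Design of strict control-Lyapunov functions for quantum systems with QND measurements.
\newblock arXiv:1103.1365, 2011.

\bibitem{Mao}
X.~Mao.
\newblock {\em Stochastic differential equations and applications}.
\newblock Woodhead Publishing, second edition, 2007.

\bibitem{RY}
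D.~Revuz and M.~Yor.
\newblock {\em Continuous martingales and Brownian motion}.
\newblock Springer, third edition, 1999.

\end{thebibliography}
\end{document}
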